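\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Pigeonhole Proof of the Griesmer Bound\\ for Systematic Codes of Small Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellini proved that a $q$-ary systematic code of distance $d$ satisfies the Griesmer bound if $q\ge d$, if $d\le 4$, or if $q=2$ and $d\le 6$. We deduce all these cases from one pigeonhole argument, applied to $q+1$ codewords or to five binary codewords. The proof is self-contained, and with no extra step it covers $d\le 2q$ and, for binary codes, $d\le 8$.
\end{abstract}

\section{Introduction}

We give a short proof of Bellini's theorem \cite{Bel} that the Griesmer bound holds for systematic codes with $q\ge d$, with $d\le4$, or with $q=2$ and $d=5,6$.

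The original proof is a case analysis of explicit codewords. Other proofs, for larger sets of parameters, are in \cite{BGMS,GMS,Ald}, and these papers already contain every bound proved below. The shortest route we know is Alderson's \cite{Ald}. He shortens the code to $q^2$ words and applies the Plotkin bound, or shortens it to eight binary words and applies \cite[Proposition 30 and Corollary 32]{GMS}, which rest on the even and odd forms of the binary Plotkin bound. Written out in full, this route needs a double count over all pairs of words, a convexity estimate, and a parity argument for $d=5$. Without the last step, the count gives only $n\ge9$ for eight words, whereas $n\ge10$ is required.

Here we look instead for two or three codewords that agree in many positions. Lemma \ref{lem} finds them by the pigeonhole principle alone, and odd and even distances are treated together.

For pairs, the lemma is the argument of Singleton \cite{Sin}, followed by the classical argument that bounds the number of mutually orthogonal Latin squares. The latter was applied to this problem in \cite[Theorem 3]{BGMS} and \cite[Theorem 9]{GMS}. Counting the positions where several words fail to agree is the idea of generalized distance \cite{CLZ}. Inequality \eqref{three} is the three-word instance of Plotkin's count \cite{Plo}, and its consequence \eqref{first} is \cite[Proposition 22]{GMS}. Our contribution is to observe that the Latin square argument also works for triples, and that this settles the binary case, which is the difficult part of \cite{Bel}.

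\section{The Griesmer Bound}

Throughout, $C\subseteq\mathbb F_q^n$ is a systematic code of dimension $k\ge1$ and distance at least $d\ge 1$. This means that each vector of $\mathbb F_q^k$ appears in positions $1,\dots,k$ of exactly one codeword, as its \emph{systematic part}, and that distinct codewords differ in at least $d$ positions. The Griesmer bound is the inequality
\[
 n\ \ge\ g_q(k,d):=\sum_{j=0}^{k-1}\left\lceil\frac{d}{q^j}\right\rceil .
\]
It holds for all linear codes \cite{Gri,SS}, a fact we shall not use.

Several words \emph{agree} in a position if they all have the same symbol there.

\begin{lemma}\label{lem}
Suppose that $t=1$ or $t=q=2$, and that $k\ge t$.
\begin{enumerate}
\item[(a)] Some $t+1$ distinct codewords agree in at least $k-t$ positions.
\item[(b)] If $k>t$ and $n-k+t>\binom{qt}{t}$, then some $t+1$ distinct codewords agree in at least $k-t+1$ positions.
\end{enumerate}
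\end{lemma}

\begin{proof}
Let $B$ be the set of codewords that are zero in positions $t+1,\dots,k$. For our values of $t$ we have $|B|=q^t=qt\ge t+1$, which proves (a).

For (b), let $c\notin B$ be the codeword whose systematic part is $1$ in position $t+1$ and zero elsewhere. The set $B\cup\{c\}$ has $qt+1$ words, and there are only $q$ symbols. So for each of the $n-k+t$ positions outside $\{t+1,\dots,k\}$ we can choose a group of $t+1$ words of $B\cup\{c\}$ that agree in that position.

If a chosen group lies in $B$, then it agrees in its own position and in positions $t+1,\dots,k$. Otherwise every chosen group consists of $c$ and $t$ words of $B$. There are only $\binom{qt}{t}$ such groups, so one of them is chosen twice. It agrees in its two positions and in positions $t+2,\dots,k$. Either way we have $k-t+1$ positions.
\end{proof}

\section{The case $q\ge d$}

\begin{theorem}\label{thm1}
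If $q\ge d$ or $k=1$, then $n\ge g_q(k,d)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem}(a) with $t=1$, two codewords agree in at least $k-1$ positions. Hence, for all $q$, $k$ and $d$,
\begin{equation}\label{singleton}
 n-k+1\ge d .
\end{equation}
If $q\ge d$ or $k=1$, then $g_q(k,d)=d+k-1$, and the claim follows.
\end{proof}

\section{The case $d\le 2q$}

Since $q\ge2$, this range contains $d=1,2,3,4$ for every $q$.

\begin{theorem}\label{thm2}
If $d\le 2q$, then $n\ge g_q(k,d)$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm1} we may assume $d>q$ and $k\ge2$. Then \eqref{singleton} gives $n-k+1>q$. By Lemma \ref{lem}(b) with $t=1$, two codewords agree in at least $k$ positions. Therefore
\[
 n\ \ge\ d+k\ =\ d+2+(k-2)\ =\ g_q(k,d),
\]
where the last equality holds because $q<d\le 2q\le q^2$.
\end{proof}

\section{The case $q=2$ and $d=5,6,7,8$}

\begin{theorem}\label{thm3}
If $q=2$ and $5\le d\le8$, then $n\ge g_2(k,d)$.
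\end{theorem}

\begin{proof}
By Theorem \ref{thm1} we may assume $k\ge2$. Suppose that three distinct codewords agree in $a$ given positions. These positions contribute nothing to the sum of the three pairwise distances. Every other position contributes at most $2$, since two of any three bits are equal. Thus $3d\le2(n-a)$, that is,
\begin{equation}\label{three}
 n-a\ \ge\ d+\lceil d/2\rceil .
\end{equation}
By Lemma \ref{lem}(a) with $t=2$ we can take $a=k-2$, so
\begin{equation}\label{first}
 n-k+2\ \ge\ d+\lceil d/2\rceil .
\end{equation}
For $k=2$ this is the claim.

Let $k\ge3$. The right side of \eqref{first} is at least $8>\binom42$, so by Lemma \ref{lem}(b) we can take $a=k-1$ in \eqref{three}. Therefore
\[
 n\ \ge\ d+\lceil d/2\rceil+2+(k-3)\ =\ g_2(k,d),
\]
where the equality holds because $4<d\le8$.
\end{proof}

Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} contain all the cases proved in \cite{Bel}.

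\begin{remark}
The systematic form was used only to find $B$ and $c$, and they can be found in any code with at least $q^k$ words over an alphabet of $q\ge2$ symbols. For (a), some $q^t$ codewords agree in positions $t+1,\dots,k$, by the pigeonhole principle. For (b), some $q^{t+1}$ codewords agree in positions $t+2,\dots,k$. Let $B$ consist of $q^t$ of them that also agree in position $t+1$, and let $c$ be any other one of them. The rest of the proof is unchanged, so the three theorems hold for such codes too. For codes of size $q^k$ this extension is due to Alderson \cite{Ald}, who also obtains the range $d\le q^2$.
\end{remark}

\end{document}
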